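\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}

\begin{document}
\title{Multiple-Source Multiple-Sink Maximum Flow in Directed Planar Graphs in $O(n\log \mathrm{diameter})$ Time, and in $O(n\log\log n)$ Expected Time for Polynomial Integer Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give two maximum-flow algorithms for directed planar graphs with any number of sources and sinks. The first is deterministic, accepts real capacities, and takes $O(n\log D)$ time, where $D$ is the diameter of the face-vertex incidence graph. The second is for polynomially bounded integer capacities. It calls an algorithm for general graphs on compressed networks. With Wice's recent near-linear algorithm it takes $O(n\log\log n)$ expected time, and with a known deterministic algorithm it takes $o(n\log n)$ time. These two bounds also hold for graphs given with an embedding in an orientable surface of genus at most $n^{1-\epsilon}$.
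\end{abstract}

\section{Introduction}

Planarity has been used to speed up flow computations ever since Ford and Fulkerson~\cite{FF} posed the maximum-flow problem. With one source and one sink, the problem can be solved in $O(n\log n)$ time in a directed planar graph~\cite{BK,Erickson} and in $O(n\log\log n)$ time in an undirected one~\cite{INSW}.

Many terminals are harder to handle, because joining them to a common node destroys planarity~\cite{MN}. For many sources and one sink, Klein and Mozes~\cite{KM} obtained $O(D\cdot n\log n)$ time, where $D$ is the diameter of the face-vertex incidence graph. For many sources and many sinks, Borradaile et al.~\cite{BKMNW} obtained $O(n\log^3n)$, which Gawrychowski and Karczmarz~\cite{GK} lowered to $O(n\log^3n/(\log\log n)^2)$.

Our first result replaces the factor $D\log n$ of Klein and Mozes by $\log D$, and allows many sinks. Throughout, $n$ counts nodes and arcs, and arithmetic has unit cost. With integer capacities at most $U$, words have $O(\log(nU))$ bits.

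\begin{theorem}\label{thm:diam}
Let $G$ be a connected plane digraph with nonnegative real capacities and any number of sources and sinks. If its face-vertex incidence graph has diameter at most $D$, where $D\ge2$, then a maximum flow can be computed deterministically in $O(n\log D)$ time. The flow is integral if the capacities are.
\end{theorem}

For integer capacities we do better when the diameter is large, and the graph need only be close to planar.

\begin{theorem}\label{thm:int}
Let $G$ be a digraph with integer capacities in $[0,U]$ and any number of sources and sinks, given with $k\ge0$ arcs whose removal leaves it planar. Put $L=\log(nU)$. Suppose that an integral maximum $st$-flow in any digraph with $m=O(n)$ arcs and integer capacities $(nU)^{O(1)}$ can be found in $O(m\tau)$ time, for a known $\tau\ge1$. Then a maximum flow in $G$ can be found in time
\[O\big(n\log(\tau L)+k(\tau L)^{O(1)}\big).\]
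The reduction is deterministic.
\end{theorem}

A recent preprint of Wice~\cite[Corollary~5.1]{Wice} gives $\tau=L^{O(1)}$ in expectation. Van den Brand et al.~\cite{vdB} give $\tau=n^{o(1)}$ deterministically when $U=n^{O(1)}$.

\begin{corollary}\label{cor}
For integer capacities bounded by $n^{O(1)}$, a multiple-source multiple-sink maximum flow in a planar digraph can be found in $O(n\log\log n)$ expected time. Given an embedding in an orientable surface of genus $g$, the expected time is $O(n\log\log n+\sqrt{gn}\log^{O(1)}n)$. For fixed $\epsilon>0$ and $0\le g\le n^{1-\epsilon}$, there is also a deterministic $o(n\log n)$-time algorithm.
\end{corollary}

Only the expected-time bounds depend on~\cite{Wice}. For real capacities and $D=n^{\Omega(1)}$, our bound is $O(n\log n)$.

\subsection{Applications}
The image-segmentation problem of~\cite{KM} is a flow problem on a grid with a source at every pixel. A square grid has $D=\Theta(\sqrt n)$, so the bound of~\cite{KM} is $O(n^{3/2}\log n)$. For polynomially bounded integer weights, Corollary~\ref{cor} gives $O(n\log\log n)$ expected time. This is an asymptotic statement; the second algorithm is not designed to be practical. For a graph with a $p$-outerplanar embedding, Theorem~\ref{thm:diam} gives $O(n\log(p+1))$ time with real weights.

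\subsection{Related Work}
Hagerup et al.~\cite{HKNR} compute flows in linear time when the treewidth is bounded, with a constant that grows at least exponentially in the width. For one source and one sink, Hochstein and Weihe~\cite{HW} handle $k$ crossings in $O(k^3n\log n)$ time. Chambers, Erickson and Nayyeri~\cite{CEN} handle genus $g$ in $O(g^8n\log^2n\log^2C)$ time, where $C$ is the sum of the integer capacities.

Our first algorithm treats the nodes of a separator one at a time, as in~\cite{BKMNW}, and merges tables of boundary distances, as in~\cite{FR}. Najar and Zabokritskiy~\cite{NZ} recently used merges that are quadratic in the boundary size to find planar shortest paths with negative lengths in $O(n\log n)$ time. We need such a merge when each new length depends on distances found earlier in the same merge. We prove one using monotonicity in the style of~\cite{Knuth,SMAWK}.

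Our second algorithm uses pieces of polylogarithmic size, as in~\cite{INSW}. It repeatedly replaces residual cut functions by graphs that approximate them, an idea used by Axiotis et al.~\cite{AKMSV} for sums of submodular functions. The main work is to build these graphs, for directed pieces with one or two holes, in much less time than it takes to read a piece. Related compact substitutes are known for planar reachability~\cite{Sub} and for undirected planar cuts~\cite{CT}. Our use of the universal cover follows Erickson~\cite{Erickson}.

\section{Preliminaries}

We use planar duality as in~\cite{BK,KM}. An edge consists of two opposite darts. Each dart $e$ has a capacity $c(e)\ge0$, which is also its length in the dual.

Let $\Omega$ be one more than the total capacity. We move each source and sink to a new leaf, attached by an arc of capacity $\Omega$. We then expand each other node into a path whose darts have capacity $\Omega$, following the cyclic order of its edges. This preserves the problem and the embedding. So we assume that terminals are leaves and that degrees are at most three.

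\subsection{Flow}
A \emph{flow assignment} is an antisymmetric function $f$ on darts. It is \emph{feasible} if $f\le c$, and $c-f$ is the residual capacity. A node is \emph{positive} if it is a source, or a non-terminal with positive net inflow. It is \emph{negative} if it is a sink, or a non-terminal with negative net inflow. A feasible assignment is \emph{blocked} if no residual path leads from a positive node to a negative one. The next fact is standard (cf.~\cite{BKMNW}).

\begin{lemma}\label{lem:convert}
Given a blocked assignment, cancel its flow cycles. Then remove flow along paths that end at positive non-terminals or start at negative non-terminals, until all non-terminals conserve flow. The result is a maximum flow.
\end{lemma}
\begin{proof}
Let $X$ be the set of nodes reachable from positive nodes by residual paths. The darts leaving $X$ are saturated, so no flow enters $X$. Hence no cycle and no removed path crosses this cut. It stays saturated, and it separates the sources from the sinks. \qed
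\end{proof}
On $m$ edges, cycles can be cancelled in $O(m\log m)$ time~\cite{ST}, or in $O(m)$ time in a planar graph~\cite{KN}. The paths are then removed in linear time, using a topological order.

\subsection{Regions and Dual Distances}
A \emph{region} is the sphere minus some open disks with disjoint closures, its \emph{holes}. The boundary avoids nodes and crosses edges transversally. We subdivide an edge at each crossing, keeping its capacities on both halves, and call the new node a \emph{port}. The boundary segments between consecutive ports are \emph{gaps}; a hole without ports has one gap. The \emph{size} of a region is its number of nodes, ports included. A \emph{disk} has one hole and a \emph{tube} has two. An \emph{interval} is a set of cyclically consecutive ports of one hole.

The dual of a region has a node for each face into which the graph cuts the region, and a gap stands for the face it borders. When convenient we temporarily connect the graph in a region by edges of capacity zero.

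A zero-sum vector $y$ on the ports is \emph{routable} if some feasible assignment in the region has outflow $y$ at the ports and conserves flow elsewhere. For a set $Y$ of ports, $c(Y)$ is the least capacity of a cut whose source side contains exactly the ports $Y$. For disjoint sets $I,J$ of ports, $\kappa(I,J)$ is the value of a maximum $I$-to-$J$ flow. It is monotone and subadditive in each argument. Submodularity of cuts gives
\begin{equation}\label{eq:link}
\kappa(I',J)-\kappa(I,J)\le\kappa(I',J')-\kappa(I,J')\qquad(I\subseteq I',\ J\subseteq J').
\end{equation}

For a function $\sigma$ on the gaps of a disk, let $\partial\sigma$ assign to each port the value of the gap after it minus the value of the gap before it.

\begin{lemma}\label{lem:disk}
Let $d$ denote dual distance in a disk.
\begin{enumerate}
\item $\partial\sigma$ is routable iff $\sigma(g')-\sigma(g)\le d(g,g')$ for all gaps $g,g'$. Equivalently, a zero-sum $y$ is routable iff $y(Y)\le c(Y)$ for all intervals $Y$.
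\item After $\partial\sigma$ is routed, the residual distances are $d(g,g')+\sigma(g)-\sigma(g')$.
\item For disjoint nonempty intervals $I,J$, $\kappa(I,J)$ is the least distance from a gap after $J$ and before $I$ to a gap after $I$ and before $J$.
\item (Monge) If $g_1,g_2,g_3,g_4$ are in cyclic order, in either direction, then
$d(g_1,g_3)+d(g_2,g_4)\ge d(g_1,g_4)+d(g_2,g_3)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assignments that conserve flow in the interior are differences of face potentials, and feasibility bounds the difference along each dual dart by its length~\cite{Hassin,MN}. A function $\sigma$ as in (1) extends to the feasible potential $v\mapsto\min_g(\sigma(g)+d(g,v))$. This gives (1) and (2). In (3) the distance is an upper bound. It is attained by taking distances from the first set of gaps and truncating them at that value. In (4) the two shortest paths meet, and we exchange their tails. \qed
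\end{proof}

Part (4) holds for points on one face of any plane digraph without negative cycles. In a plane graph of size $m$ with nonnegative lengths, Klein's multiple-source shortest-path (MSSP) algorithm~\cite{Klein} takes $O(m\log m)$ time and then reports any distance between nodes of a chosen face in $O(\log m)$ time.

\subsubsection{Separating Curves}
Consider a region of size $m$ with $O(1)$ holes. Choose one of three quantities: size, number of ports, or number of holes. In $O(m)$ time we can find a simple closed curve that crosses $O(\sqrt m)$ edges of the region and meets each hole in at most one segment, and such that each side has at most $2/3$ of the chosen quantity. For size and ports this holds up to an additive $O(\sqrt m)$. A hole met by the curve counts for neither side.

To find the curve, add the boundary circles as edges, put a star in each hole, triangulate, and apply Miller's cycle separator~\cite{Miller}. The weight of a hole goes on the center of its star. Then push the cycle slightly off the nodes, edges and circles. Degrees are bounded, so this creates $O(1)$ crossings per node of the cycle. Each side is again a region. Its holes are the holes lying wholly on that side and one new hole.

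\section{The Algorithms}

\subsubsection{Real Capacities}
The first algorithm \emph{fixes} the nodes one at a time, including all subdivision nodes. The \emph{target} of a node is $+\infty$ for a source, $-\infty$ for a sink, and $0$ otherwise. To fix $v$, consider the outflows that $v$ can have in feasible assignments that respect all earlier choices, and choose the one nearest its target.

A disk is \emph{finished} when its interior nodes are fixed and its ports are not. We then store the port outflows of some feasible assignment that respects the fixed values. We also store the table of its residual dual distances between gaps. By Lemma~\ref{lem:disk}, these data describe all possible port outflows. To \emph{merge} two finished disks that share a boundary segment is to finish their union.

Algorithm~\ref{alg:finish} receives a region with a designated \emph{outer} hole, whose other (\emph{inner}) holes are finished disks. It finishes the complement of the outer hole. We will cut the sphere into nested regions of size $O(D^2)$ and apply it to them from the inside out. We then recover an assignment with the fixed outflows and apply Lemma~\ref{lem:convert}.

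\begin{algorithm}[ht]\caption{Finish$(R)$}\label{alg:finish}
\begin{algorithmic}[1]
\IF{the recursion depth is divisible by 3 and $R$ has size at most a large constant}
\STATE fix all nodes of $R$ not on the outer hole, by brute force, and return
\ENDIF
\STATE find a curve $\gamma$ balancing size, ports or holes, according to the depth modulo 3
\STATE let $R_1,R_2$ be its sides, with the outer hole on the side of $R_2$ if $\gamma$ misses it
\STATE $\Delta:=$ Finish$(R_1)$, with the new hole as the outer hole
\STATE merge into $\Delta$ each inner hole that $\gamma$ meets
\IF{$\gamma$ meets the outer hole}
\STATE merge $\Delta$ with Finish$(R_2)$, whose outer hole is its new hole
\ELSE
\STATE Finish$(R_2)$, whose new hole is the finished disk $\Delta$
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsubsection{Integer Capacities}
The second algorithm has parameters $W$ and $r\ge W^2$, both polynomial in $\tau L$. Until the final proof we assume $r\le n$. We cut the planar part of $G$ into $O(n/r)$ edge-disjoint \emph{pieces} of size $O(r)$. Each piece is a disk with $O(r/W)$ ports or a tube with $O(W)$ ports. The ports and everything outside the pieces form the \emph{skeleton}. Several ports may be copies of one skeleton node.

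An \emph{$\alpha$-sketch} of a region is a digraph with integer capacities, not necessarily planar, that contains the ports and has two properties. Every vector routable in the region is routable in the sketch. Conversely, if $y$ is routable in the sketch, then $y/\alpha$ is routable in the region. We will construct sketches with $\alpha=O(L^4)$, and we will have $W\ge\alpha$.

Algorithm~\ref{alg:int} first disposes of the terminals inside the pieces. In its main loop it records only a vector $x_R$ of port outflows for each piece $R$. This vector determines the routable vectors of the residual piece: they are the $y$ for which $x_R+y$ is routable.

\begin{algorithm}[ht]\caption{Maximum flow with integer capacities}\label{alg:int}
\begin{algorithmic}[1]
\STATE cut $G$ into pieces and a skeleton
\STATE in each piece, push a maximum flow from its sources to its sinks and ports, and then from its ports to its sinks; call the total $f_0$ \label{l:local}
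\STATE form $G'$ from the residual graph: join a new node $s^*$ to each positive skeleton node, and each negative skeleton node to a new node $t^*$, by an arc whose capacity is the node's imbalance ($\Omega+1$ for a terminal)
\STATE multiply the capacities of $G'$ by $M=n^3$; start with zero flow and all $x_R=0$
\FOR{$\Theta(\alpha L)$ rounds}
\STATE let $H$ be the residual graph of $G'$, with each piece replaced by an $\alpha$-sketch
\STATE divide the capacities of $H$ by $\alpha$ and round them down
\STATE find an integral maximum $s^*t^*$-flow in $H$; add it to the vectors $x_R$ and to the flow outside the pieces
\ENDFOR
\STATE route each $x_R$ in its piece, divide the flow by $M$, and round it to an integral flow $f_1$ of no smaller value \label{l:round}
\STATE convert $f_0+f_1$ into a maximum flow \label{l:convert}
\end{algorithmic}
\end{algorithm}

\section{Correctness and Analysis}

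\subsection{Correctness}

By Lemma~\ref{lem:convert}, it suffices to show that each algorithm reaches a blocked assignment.

\begin{lemma}\label{lem:fix}
If all nodes are fixed, in any order, then every feasible assignment with the fixed outflows is blocked.
\end{lemma}
\begin{proof}
Suppose there is a residual path from a positive node to a negative one. Pushing a little flow along it moves both ends toward their targets and changes no other outflow. This contradicts the choice made at whichever end was fixed first. \qed
\end{proof}

While the ports of a disk are unfixed, its inside and outside do not constrain each other. So the value to be fixed at an interior node can be computed within the disk.

\begin{lemma}\label{lem:rounds}
In Algorithm~\ref{alg:int}, $f_1$ is a maximum flow of the unscaled $G'$, and $f_0+f_1$ is blocked.
\end{lemma}
\begin{proof}
The second property of sketches keeps every $x_R$ routable. Let $\Gamma$ be the amount by which the current value falls short of the scaled optimum. By the first property, every $s^*t^*$-cut of $H$ has capacity at least $\Gamma$. After division and rounding it has capacity at least $\Gamma/\alpha-|H|$, where $|H|=O(n)$ is the number of arcs. So a round replaces $\Gamma$ by at most $(1-1/\alpha)\Gamma+O(n)$. Initially $\Gamma=2^{O(L)}$, so in the end $\Gamma=O(\alpha n)<M$ for large $n$. After division by $M$ the shortfall is less than one. Hence $f_1$ is maximum.

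Suppose no residual dart leaves a set of nodes, or none enters it. This remains true after we add a feasible residual assignment that conserves flow on the set. After the first push of Line~\ref{l:local}, the nodes reachable from the sources of a piece include no port and no sink. After the second push, the nodes that can reach its sinks include no port and no source. All later pushes conserve flow on these sets. So no residual path from a positive to a negative node starts or ends inside a piece.

Every other positive node has an unsaturated arc from $s^*$, and every other negative node has one to $t^*$. A residual path between two such nodes would augment $f_1$. \qed
\end{proof}

\subsection{Efficient Implementation}

\subsubsection{Merging Disks}

\begin{lemma}\label{lem:merge}
Two finished disks with $b$ gaps in total can be merged in $O(b^2)$ time. Given possible port outflows for the union, consistent port outflows for the two disks can be found in the same time.
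\end{lemma}
\begin{proof}
Let the shared segment contain $\ell$ ports, which we fix in order. Along it, the disks have $\ell+1$ pairs of facing gaps, numbered $0,\dots,\ell$. We describe changes to the stored outflows by a potential $\sigma$ on the gaps of both disks, normalized to agree on pair $0$. Let $\delta_t$ be the difference of $\sigma$ across pair $t$, signed so that the outflow of shared port $t$ changes by $\delta_t-\delta_{t-1}$. Fixing that port fixes $\delta_t$. We record this by a \emph{rung}: a dual edge across pair $t$ whose darts have lengths $\delta_t$ and $-\delta_t$.

After rung $0$ is added, list the gaps around the outer face as points $1,\dots,m$, so that pair $t\ge1$ consists of $t$ and $\bar t=m+1-t$, and $\delta_t=\sigma(\bar t)-\sigma(t)$. A gap may be listed twice. The points in none of these pairs are the \emph{middle} points; we list pair $0$ among them. Let $d_t$ denote distance after rung $t$ is added. At that time the points $t,\dots,\bar t$ lie on the outer face in this order. The table $d_0$ is obtained from the two given tables in $O(b^2)$ time.

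The possible values of $\delta_t$ form the interval $[-d_{t-1}(\bar t,t),\,d_{t-1}(t,\bar t)]$. So these two entries determine the choice, and no negative cycle arises. Define
\begin{align*}
\In_t(i)&=d_t(i,t)=\min\{d_{t-1}(i,t),\ d_{t-1}(i,\bar t)-\delta_t\},\\
\Out_t(j)&=d_t(t,j)=\min\{d_{t-1}(t,j),\ \delta_t+d_{t-1}(\bar t,j)\}.
\end{align*}
Put $E_0=d_0$ and $E_t(i,j)=\In_t(i)+\Out_t(j)$. For $i,j\in[s,\bar s]$ we have $d_s(i,j)=\min_{t\le s}E_t(i,j)$. Call the largest minimizing $t$ the \emph{witness} of this entry. It is also the largest $t\le s$ with $E_t(i,j)=d_t(i,j)$.

\emph{Witnesses are monotone.} Suppose $i$ lies between $i'$ and $j$ in the list, and $t\ge1$. The Monge inequality gives
\[d_t(i',j)+d_t(i,t)\ge d_t(i',t)+d_t(i,j).\]
So $E_t(i,j)=d_t(i,j)$ implies $E_t(i',j)=d_t(i',j)$. The witness therefore does not decrease as $i$ moves away from $j$. Symmetrically, it does not decrease as $j$ moves away from $i$.

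This permits \emph{interpolation}. Take $z$ entries of one row or column of $d_s$, and suppose we know the witness of every second one. For each other entry, scan the values $E_t$ between the witnesses of its neighbors. For the $O(1)$ entries at the ends or next to the diagonal, scan all $t$. The ranges telescope, so the cost is $O(s+z)$.

In particular, once the vectors $\In_t,\Out_t$ are known for $t\le s$, a $z\times z$ table of $d_s$ with its witnesses takes $O(z(s+z))$ time. Recurse on every second row and column, and interpolate twice.

\emph{Computing the vectors.} Let $T(\ell,z)$ be the time to compute, for $\ell$ rungs and at most $z$ middle points, all $\delta_t,\In_t,\Out_t$ and the witnesses of the entries defining them. For $\ell\le1$ this is $O(1+z)$.

If $z>\ell$, discard every second middle point and recurse. This does not affect the $\delta_t$. Then, for $t=1,\dots,\ell$ in order, interpolate rows and columns $t$ and $\bar t$ of $d_{t-1}$ at the discarded points. Step $t$ uses only vectors of smaller index. So $T(\ell,z)\le T(\ell,\lceil z/2\rceil)+O(\ell z)$, and hence $T(\ell,z)\le T(\ell,\ell)+O(\ell z)$.

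If $z\le\ell$, recurse on the first half of the rungs, treating all other points as middle points. Compute the current table on those points. Recurse on the second half with this table as input. A witness $0$ in the second call is replaced by the witness of the input entry. Together with the previous case,
\[T(\ell,\ell)\le2T(\lceil\ell/2\rceil,\lceil\ell/2\rceil)+O(\ell^2)=O(\ell^2).\]

Finally compute $d_\ell$ on the remaining points. Any one of its rows is a feasible potential. It yields port outflows for the union, and reducing $d_\ell$ by it yields the residual table.

For the last claim, the given outflows determine $\sigma$ on the remaining points, up to a constant. For $t=\ell-1,\dots,1$, set $\sigma(t)=\min_{t<i<\bar t}(\sigma(i)+\In_t(i))$ and $\sigma(\bar t)=\sigma(t)+\delta_t$. This is the extension used in Lemma~\ref{lem:disk}, so it satisfies the constraints of $d_t$, and hence those of $d_{t-1}$. \qed
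\end{proof}

A base case of Algorithm~\ref{alg:finish} has $O(1)$ unknown dart flows and $O(1)$ constraints, including those from the tables of its inner holes. Fixing its nodes, computing its table, and later recovering its flows all take $O(1)$ time by eliminating variables. We always set an unknown to its target or to an end of its range. These ranges are projections of network-flow polytopes, so integral inputs give integral values.

\subsubsection{Cutting into Pieces}

\begin{lemma}\label{lem:pieces}
The pieces, and a skeleton of size $O(n/W+\min\{n,kr\})$, can be found in $O(n)$ time.
\end{lemma}
\begin{proof}
Klein, Mozes and Sommer~\cite{KMS} divide a triangulated plane graph, in linear time, into $O(n/r)$ subgraphs of size $O(r)$, each with $O(\sqrt r)$ boundary nodes on $O(1)$ faces. Apply this to a triangulation of the planar part of $G$. Discard the added edges, and assign each real edge to one subgraph.

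If a node has edges in several subgraphs, make it a skeleton node. In each of these subgraphs keep a private copy, joined to a port for that node by an edge of capacity $\Omega$ in both directions. Move the $k$ extra arcs, and the $O(k)$ subgraphs they touch, to the skeleton. Each remaining subgraph is now a region with $O(1)$ holes and degrees at most three.

It remains to cut a region with $h\ge2$ holes, size $O(r)$ and $O(r/W)$ ports. We use induction on $h$. The \emph{level} of a face is the least number of edges crossed on a way to it from the first hole. Let $\rho$ be the least level of a face bordering another hole. For $i<\rho$, let $O_i$ be the union of the other holes and the closed faces of level above $i$. Its complement is connected, so each component of $O_i$ is closely surrounded by one closed curve. Since degrees are at most three, this curve crosses only edges with both sides at level $i$, each at most twice. Call $i$ \emph{thin} if there are at most $W$ such edges. Among any $\Theta(r/W)$ consecutive levels, one is thin.

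Call a thin level $i<\rho$ \emph{good} if all the other holes lie in one component of $O_i$. If good levels exist, cut along the curves around this component at the first and last good levels. The part between these curves, if they differ, is a tube with $O(W)$ ports. The first good level is the first thin level. So the part before it can be cut open into a disk along a dual path of length $O(r/W)$. The last curve now bounds the first hole of what remains.

Whether or not good levels exist, the next thin level $j$ is within $O(r/W)$ levels of the first hole. If $j\ge\rho$, cut along a dual path of length $O(r/W)$ to another hole. Otherwise the other holes lie in at least two components of $O_j$. Cut around one of these, and along a dual path of length $O(r/W)$ from that curve to the first hole. In both cases each resulting region has fewer than $h$ holes. We have added $O(r/W)$ ports and spent $O(r)$ time. \qed
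\end{proof}

\subsubsection{Sketching a Disk}
From now on, capacities are integers bounded by $2^{O(L)}$. Fix disjoint ordered sets $A,B$ of ports. An \emph{$A$-to-$B$ vector} is nonnegative on $A$, nonpositive on $B$, and zero elsewhere.

A \emph{hub} on intervals $I\subseteq A$ and $J\subseteq B$ has three parts: a balanced binary in-tree with leaves $I$, a central arc, and a balanced binary out-tree with leaves $J$. The arc leaving an in-subtree with leaves $I'$ has capacity $\kappa(I',B)$. The arc entering an out-subtree with leaves $J'$ has capacity $\kappa(A,J')$. The two roots have such arcs too. The \emph{capacity} of the hub is that of its central arc. Two properties are immediate.
\begin{description}
\item[(H1)] The hub routes every routable $I$-to-$J$ vector whose value is at most its capacity.
\item[(H2)] It accepts at most $O(L)\kappa(I',B)$ from any interval $I'\subseteq A$, and delivers at most $O(L)\kappa(A,J')$ to any interval $J'\subseteq B$.
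\end{description}

\begin{lemma}\label{lem:oneway}
Let $A,B$ be disjoint intervals of a disk, with $b$ ports in total. With $O(bL^2)$ steps and evaluations of $\kappa$ on intervals, we can build a union of hubs that routes every routable $A$-to-$B$ vector. Any vector it routes becomes routable in the disk when divided by $O(L^3)$.
\end{lemma}
\begin{proof}
Number $A$ as $1,\dots,p$ clockwise and $B$ as $1,\dots,q$ counterclockwise. A \emph{rectangle} is a product $I\times J$ of intervals, and its $\kappa$-value is $\kappa(I,J)$. Put
\[P(u,v)=\kappa([1,u],[v,q]),\qquad Q(u,v)=\kappa([u,p],[1,v]),\]
with value zero for empty intervals. For each of the $O(L)$ relevant powers of two $\theta\ge1$, we cover the set
\[S_\theta=\{(u,v):\ \theta\le P(u,v)<2\theta,\ Q(u,v)\ge\theta\}\]
by hubs of capacity $8\theta$. We then repeat with both numberings reversed, which exchanges $P$ and $Q$. Every pair with $\kappa(\{u\},\{v\})>0$ is covered in this way.

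\emph{Blocks.} Let $u_1=1$. Let $v_i$ be the least $v\le q+1$ with $P(u_i,v)<2\theta$, and let $u_{i+1}$ be the least $u$ with $P(u,v_i)\ge8\theta$. When there is no such $u$, stop with $u_{i+1}=p+1$ and $v_{i+1}=q+1$. Both sequences increase until then. Put $I_i=[u_i,u_{i+1})$ and $J_i=[v_i,v_{i+1})$. For block indices $i<j$, inequality~\eqref{eq:link} gives
\[P(u_j,v_i)-P(u_i,v_i)\ge\sum_{l=i}^{j-1}\big(P(u_{l+1},v_l)-P(u_l,v_l)\big)\ge6\theta(j-i).\]
Since $P(u_j,v_j)<2\theta$, subadditivity gives
\begin{equation}\label{eq:growth}
\kappa\big((u_i,u_j],[v_i,v_j)\big)\ge4\theta(j-i).
\end{equation}

\emph{Rectangles.} The rectangles $I_i\times J_i$ form one family. Build a balanced binary tree on the block indices. For each internal node, take the product of the union of the $I_i$ in its left child and the union of the $J_j$ in its right child. The nodes of one depth give one family. There are $O(L)$ families, and the rectangles of a family have disjoint sides.

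If $(u,v)\in S_\theta$ and $u\in I_i$, then $v\ge v_i$. So these rectangles cover $S_\theta$. Each of them, say $[u^-,u^+]\times[v^-,v^+]$, satisfies $P(u^+,v^-)<8\theta$, so its $\kappa$-value is below $8\theta$. A rectangle $T$ that meets $t$ members of one family contains all blocks between the first and the last of them. Thus~\eqref{eq:growth} gives
\begin{equation}\label{eq:few}
t\le2+\kappa(T)/(4\theta).
\end{equation}

\emph{Hubs.} In each rectangle, group the values $u$ by
\[\lfloor2P(u,v^-)/\theta\rfloor,\qquad\lfloor6\kappa([u,u^+],[v^-,v^+])/\theta\rfloor,\]
and by whether $Q(u,v^--1)\ge\theta/3$. These three quantities are monotone and bounded, so the groups are $O(1)$ intervals.

Let $(u,v)\in S_\theta$ lie in the rectangle, and let $u'$ be in the group of $u$. By~\eqref{eq:link}, $|P(u',v)-P(u,v)|<\theta/2$. Also
\[\theta\le Q(u,v)\le\kappa([u,u^+],[v^-,v])+Q(u,v^--1)+Q(u^++1,v).\]
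One of the three terms is at least $\theta/3$. With $u'$ in place of $u$, that term is still at least $\theta/6$; for the first term this uses~\eqref{eq:link}. It is also at most $Q(u',v)$. So $P(u',v)$ and $Q(u',v)$ are both at least $\theta/6$.

For each group $I$, let $J$ be the interval of those $v\in[v^-,v^+]$ with $P(\min I,v)\ge\theta/6$ and $Q(\max I,v)\ge\theta/6$. If $J$ is nonempty, create a hub of capacity $8\theta$ on $I$ and $J$. These hubs cover $S_\theta$, and all their pairs have $P,Q\ge\theta/6$. Each family takes $O(b)$ steps and evaluations.

\emph{From the disk to the hubs.} Decompose a feasible $A$-to-$B$ flow into paths, and assign each path to a hub covering its ends. The paths assigned to one hub form a feasible flow within a rectangle of $\kappa$-value below $8\theta$. By (H1), the hub routes them.

\emph{From the hubs to the disk.} Decompose a flow in the hubs into paths, each of which uses one hub. Let $Y$ be an interval of the disk, and put $T=(Y\cap A)\times(B\setminus Y)$. Since $\kappa(T)\le c(Y)$, by Lemma~\ref{lem:disk} it suffices to show that the paths with ends in $T$ carry $O(L^3)\kappa(T)$. If $T$ is nonempty, it has one of the forms
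\[[1,u]\times[v,q],\qquad[u,p]\times[1,v],\qquad I\times B,\qquad A\times J.\]
Fix a scale and a family. By~\eqref{eq:few}, $O(1+\kappa(T)/\theta)$ of its hubs meet $T$. If $\kappa(T)\ge\theta/6$, they carry $O(\kappa(T))$ in total. Otherwise no hub meets a $T$ of the first two forms, because all pairs of a hub have $P,Q\ge\theta/6$. For the last two forms, $O(1)$ hubs meet $T$, and each contributes $O(L)\kappa(T)$ by (H2). There are $O(L^2)$ choices of scale and family. \qed
\end{proof}

\begin{lemma}\label{lem:disksketch}
An $O(L^4)$-sketch of a disk with $b$ ports can be built with $O(bL^3)$ steps and evaluations of $\kappa$ on intervals. After $O(r\log r)$ preprocessing of a disk piece, the residual piece for any routable integral $x_R$ can be sketched in $bL^{O(1)}$ time.
\end{lemma}
\begin{proof}
Build a balanced binary tree on the ports. Apply Lemma~\ref{lem:oneway} in both directions to each pair of siblings, and take the union. A routable vector is routed by grouping the paths of its flow according to the sibling pair that separates their ends.

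Conversely, a vector routed in the union is a sum of vectors, one for each application of the lemma. Each has sum zero and is supported on the ports below one tree node. For an interval $Y$, at most two tree nodes of each depth have ports both inside and outside $Y$. So $O(L)$ of the vectors contribute to $y(Y)$, and $y(Y)\le O(L^4)c(Y)$.

For a piece, run MSSP on its dual once. By Lemma~\ref{lem:disk}(2), any residual distance between gaps then takes $O(\log r)$ time. A binary tree on the gaps splits the off-diagonal part of this table into Monge blocks, two for each sibling pair. By Lemma~\ref{lem:disk}(3), a value of $\kappa$ is the minimum over $O(\log b)$ contiguous submatrices of these blocks. The structure of Kaplan et al.~\cite{KMNS} preprocesses a Monge matrix with $m$ rows and columns in $m\log^{O(1)}m$ steps and entry accesses, and answers such queries in $\log^{O(1)}m$. We rebuild these structures for each $x_R$. \qed
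\end{proof}

\subsubsection{Sketching a Tube}
Let $A$ and $B$ be the ports on the two holes, with $p=|A|$ and $q=|B|$. We assume $p,q\ge1$, since otherwise the piece is a disk. The difficulty is that a cut may wind around the tube many times.

Lift the dual to the universal cover, an infinite horizontal strip, and let $d$ denote distance there. From left to right, the gaps lift to $a_i$ on the top and $b_j$ on the bottom, for $i,j\in\mathbb Z$. The shift $\phi$ by one turn maps $a_i$ to $a_{i+p}$ and $b_j$ to $b_{j+q}$. The \emph{positions} of $a_i$ and $b_j$ are $i/p$ and $j/q$. A gap is \emph{central} if its position is in $[-3,3]$.

An assignment with port outflows $x$ that conserves flow elsewhere lifts to a potential $\pi$. Orient the strip so that $\pi(a_i)-\pi(a_{i-1})$ is the outflow of the port between these gaps. Then $\pi(b_j)-\pi(b_{j-1})$ is the inflow of the port between those. So $x$ determines $\pi$ on the gaps, up to one constant on the top and one on the bottom.

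A routable $x$ satisfies two kinds of inequalities. The \emph{plain} inequalities are $x(Y)\le c(Y)$, where $Y$ consists of an interval of one hole and all or none of the other hole. The \emph{crossing} inequalities, for $|i-i'|\le p$ and $|j-j'|\le q$, are
\begin{equation}\label{eq:cross}
\pi(b_j)-\pi(a_i)+\pi(a_{i'})-\pi(b_{j'})\le d(a_i,b_j)+d(b_{j'},a_{i'}).
\end{equation}
The left side depends only on $x$. Call the inequality \emph{central} if its four gaps are.

\begin{lemma}\label{lem:tube}
For a tube piece, in $O(r\log r)+(WL)^{O(1)}$ time we can do the following.
\begin{enumerate}
\item Compute the plain inequalities.
\item Choose the origin $b_0$ so that a zero-sum vector is routable iff it satisfies the plain and the central crossing inequalities.
\item Decide whether the plain inequalities alone suffice. If they do not, compute $d$ between all gaps with positions in $[-14,14]$.
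\end{enumerate}
\end{lemma}
\begin{proof}
(1) Compute a maximum $A$-to-$B$ flow~\cite{BK}, and let $X_0\supseteq A$ be a minimum cut. Contract $B$ to an interior node, obtaining a disk. MSSP gives, for each interval $I\subseteq A$, the least residual capacity of a cut $X$ with $X\cap A=I$. The cut $X_0$ has residual capacity zero, so by submodularity $X\cap X_0$ is no worse than $X$. It also avoids $B$. Adding back the outflow of $I$ therefore gives $c(I)$. A maximum $B$-to-$A$ flow, with union in place of intersection, gives $c(I\cup B)$. The other hole is symmetric.

(2) Add the two boundary circles as edges of capacity zero, so that the holes become dual nodes. Let $f$ be any assignment with outflows $x$ that is zero on these edges. Then $x$ is routable iff no simple dual cycle is negative under $c-f$~\cite{MN}. For a cycle that misses a hole node, this follows from a plain inequality. A cycle through both consists of two disjoint paths between the holes. Taking adjacent lifts shows that it is covered by a crossing inequality. It remains to choose the origin so that the central ones imply the others.

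Let $\chi$ be the unit flow on a path from $A$ to $B$, ignoring capacities. The dual of the tube has no negative cycle under $c-\mu\chi$ exactly when $\mu$ lies in an interval $[\mu^-,\mu^+]$. At $\mu^+$ there is a cycle of length zero with $\chi$-value $1$, and at $\mu^-$ one with $\chi$-value $-1$. Both separate the holes.

We use the planar $st$-flow algorithm~\cite{BK,Erickson} in its parametric form. Given a root face incident to $s$ or $t$, it maintains a dual shortest-path tree under $c-\mu\chi$ as $\mu$ increases to its maximum. It makes $O(r)$ pivots, each replacing one parent dart, in $O(r\log r)$ total time. Contract the holes to $s$ and $t$, and start from a flow of value $\mu^-$. Run the algorithm once from a top gap $a$ and once from a bottom gap $b$, and merge the two pivot sequences by $\mu$.

Let $\Pi$ be the current tree path from $a$ to $b$, let $\Pi'$ be the one from $b$ to $a$, and put $\omega=\chi(\Pi)+\chi(\Pi')$. A pivot changes $\omega$ by at most one, since a simple cycle has $\chi$-value $0$ or $\pm1$. If $\omega\le0$ at $\mu^+$, splice $-\omega$ turns of the zero-length cycle into $\Pi'$. If $\omega\ge0$ at $\mu^-$, do the symmetric thing. Otherwise some step has $\omega=0$. Binary search finds one, rebuilding the two trees in $O(r)$ time per probe.

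In each case we have a value $\mu$, a simple shortest path $\Pi$, and a shortest walk $\Pi'$, with $\omega=0$. Let $a_0$ and $b_0$ be the ends of a lift $\Pi_0$ of $\Pi$. Then $\Pi'$ lifts to a walk from $b_0$ to $a_0$. Write $d'$ for distance in the cover under $c-\mu\chi$. Both $d'(a_0,b_{lq})$ and $d'(b_{lq},a_0)$ are minimized at $l=0$.

For $i\le p$ and $j\ge2q$, periodicity and two uses of the Monge inequality give
\begin{align*}
d'(a_i,b_j)-d'(a_i,b_{j-q})&\ge d'(a_p,b_j)-d'(a_p,b_{j-q})\\
&=d'(a_0,b_{j-q})-d'(a_p,b_{j-q})\\
&\ge d'(a_0,b_q)-d'(a_p,b_q)\\
&=d'(a_0,b_q)-d'(a_0,b_0)\ \ge\ 0.
\end{align*}
The same holds for paths from bottom to top, and in mirror image for $i\ge-p$ and $j\le-2q$.

Shift a crossing inequality so that $|i|,|i'|\le p$. If $j,j'\ge2q$, decrease both by $q$. This does not change the left side of~\eqref{eq:cross}, nor the difference between the right side and its $d'$-version. So the inequality becomes at least as strong. Repeating this step or its mirror image makes it central.

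(3) The paths $\Pi_l=\phi^l\Pi_0$ are disjoint shortest paths from top to bottom. Let $S$ be the part of the cover between $\Pi_{-23}$ and $\Pi_{23}$, inclusive. It has size $O(r)$. Suppose some central crossing inequality is not implied by the plain ones. We claim that $S$ then preserves all distances between gaps with positions in $[-14,14]$.

Let $Z$ and $Z'$ be simple shortest paths for the two distances in this inequality. We may take $Z$ between $\Pi_{-3}$ and $\Pi_3$. Indeed, the parts of $Z$ before its first contact and after its last contact with $\Pi_3$ lie on the same side and do not cross. So these contacts occur in order along $\Pi_3$, and we can follow $\Pi_3$ between them. The same applies to $\Pi_{-3}$.

The projections of $Z$ and $Z'$ to the tube are disjoint. Otherwise the closed walk that they form with the hole nodes splits into two closed walks, each missing a hole node, and the plain inequalities would imply ours. Hence $Z'$ lies between $\phi^{-1}Z$ and $\phi Z$. So $\phi^{19}Z$ and $\phi^{19}Z'$ bound a band that lies between $\Pi_{15}$ and $\Pi_{23}$. One side of the band is a shortest path directed down, and the other is a shortest path directed up.

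Consider a simple shortest path with both ends to the left of this band that visits a node to its right. It crosses the band and later crosses back, along disjoint subpaths. If the second crossing is below the first, shortcut the excursion along the downward side. Otherwise use the upward side. Repeat this, and do the same at the band shifted by $\phi^{-19}$ in place of $\phi^{19}$. The resulting shortest path lies in $S$, which proves the claim.

Now run MSSP on $S$, and write the central crossing inequalities with distances in $S$. This can only weaken them. Test by linear programming whether the plain inequalities imply them all. By the claim, the answer is the same as for the true inequalities. If the answer is no, the computed distances are exact. \qed
\end{proof}

\begin{lemma}\label{lem:tubesketch}
After this preprocessing, an $O(L^4)$-sketch of the residual tube for any routable integral $x$ can be built in $(WL)^{O(1)}$ time.
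\end{lemma}
\begin{proof}
Lemma~\ref{lem:tube} describes the routable vectors by $O(W^4)$ inequalities. So any residual value $\kappa(I,J)$ can be found by linear programming in $(WL)^{O(1)}$ time.

The paths of a flow fall into four classes, according to the holes at their ends. We sketch each class and take the union, which loses a constant factor. For paths from a hole to itself, fill the other hole and use the first part of Lemma~\ref{lem:disksketch}. The other two classes are symmetric, so consider $A$-to-$B$ vectors $y$. Write $|y|$ for the value of $y$, and put $F=\kappa(A,B)$.

If the plain inequalities suffice, put $\zeta=\infty$. Otherwise choose a potential $\pi$ for $x$ on the gaps such that
\[d_x(g,g')=d(g,g')+\pi(g)-\pi(g')\ge0\]
for all gaps with positions in $[-14,14]$. One exists since $x$ is routable, and only the offset between top and bottom has to be found. Put
\[\zeta=\min d_x(a_i,b_j)+\min d_x(b_j,a_i),\]
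where each minimum is over central gaps. Every central crossing inequality has slack at least $\zeta$ at $x$.

First create a hub on $A$ and $B$ of capacity $\min\{F,\zeta\}$. By (H1), it routes every routable $y$ with $|y|\le\zeta$. Conversely, a vector it routes uses $O(L)$ times the slack of each plain inequality, by (H2). It adds $O(\zeta)$ to the left side of each central crossing inequality. So it is routable after division by $O(L)$. If $F\le\zeta$ we are done.

Suppose $\zeta<F$. Regard $S$ as the dual of a disk $N$ whose gaps are those with positions in $[-14,14]$. The ports of $N$ are the lifted ports between these gaps and one more port at each end. Route $\partial\pi$ in $N$, so that its residual table is $d_x$. Apply Lemma~\ref{lem:oneway} to $N$, from the top ports between positions $-8$ and $8$ to the bottom ports in that range. Identify each lifted port with its original, and add the result to the sketch. We check the two properties of a sketch.

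\emph{From the tube to $N$.} Let $y$ be routable in the residual tube, with $|y|>\zeta$. Subtract $\pi$ from the potential of a feasible assignment with outflows $x+y$. The result $\sigma$ is nondecreasing along the top and along the bottom, and grows by $|y|$ per turn. It satisfies $\sigma(g')-\sigma(g)\le d_x(g,g')$. The two pairs defining $\zeta$ give
\[|\sigma(b_0)-\sigma(a_0)|\le\zeta+6|y|\le7|y|.\]
Truncate $\sigma$ to the range $[\sigma(a_0),\sigma(a_0)+|y|]$. This preserves the constraints of $N$, since their right sides are nonnegative. The truncated function takes its least value at all positions $\le-8$ and its greatest at all positions $\ge8$. So it defines a routable top-to-bottom vector of $N$ on the chosen ports. The range is exactly one period long, so summing this vector over the lifts of each port gives $y$.

\emph{From $N$ to the tube.} Take a routable top-to-bottom vector of $N$ on the chosen ports, with potential $\sigma$, and let $y$ be its projection. The function $\sigma$ is constant at positions $\le-8$ and at positions $\ge8$, and the two constants differ by $|y|$. Extend it by these constants. Then $y$ has a potential whose difference from $g$ to $g'$ is
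\[\sum_{l\in\mathbb Z}\big(\sigma(\phi^lg')-\sigma(\phi^lg)\big).\]
For central $g,g'$, only the terms with $|l|\le10$ can be nonzero, so the sum is at most $21\,d_x(g,g')$. Hence $y$ uses at most $21$ times the slack of a central crossing inequality. The same holds for a simple dual cycle through exactly one hole node, because its path lifts to one whose ends are at most one turn apart.

The cycles through neither hole node require only that the value be at most $F$. Let $(a_i,b_j)$ attain the first minimum in $\zeta$. Its shortest path meets a minimum $A$-to-$B$ cut, which is a dual cycle of residual length $F$. Splicing in $22$ turns of this cycle gives
\[|y|\le d_x(\phi^{-11}a_i,\phi^{11}b_j)\le\zeta+22F\le23F.\]
The proof of Lemma~\ref{lem:tube}(2) shows that we have now accounted for all simple dual cycles. So $y/23$ is routable in the residual tube. \qed
\end{proof}

\subsubsection{Recovering the Flow}
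We cannot afford dynamic trees on the whole graph, so the last two lines of Algorithm~\ref{alg:int} also work piece by piece.

\begin{lemma}\label{lem:recover}
Given Theorem~\ref{thm:diam}, Lines~\ref{l:round} and~\ref{l:convert} take $O(n\log r+(n/W+kr)\log n)$ time.
\end{lemma}
\begin{proof}
Route each $x_R$ using Theorem~\ref{thm:diam}, with a source or sink leaf of the required capacity at each port.

To round, add a return arc from $t^*$ to $s^*$. Repeatedly push flow around a cycle of fractional edges until one of them becomes integral, never decreasing the flow on the return arc. On $m$ edges, dynamic trees eliminate all such cycles in $O(m\log m)$ time~\cite{KP}. Do this first inside each piece. Its fractional edges then form a forest. By conservation, all leaves of the forest are ports, and the fractional part is constant along a path of degree-two nodes. Treat each such path as one edge. Only $O(n/W+kr)$ fractional edges remain, and we finish on these globally.

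To convert $f_0+f_1$, first cancel its cycles inside each piece. Then decompose the flow of the piece into noncrossing weighted paths, as follows. Sweep in topological order, keeping for each edge a left-to-right list of the paths that use it. Degrees are at most three, so the incoming edges of a node are consecutive. Concatenate their lists, and split the result by weight among the outgoing edges. This splits at most one path into two parallel paths. With balanced trees the sweep takes $O(r\log r)$ time and yields the ends and weights of $O(r)$ paths.

The paths do not cross, so the pairs of ports that they join form a planar graph. Identify all sources of the piece, identify all its sinks, and replace all paths with the same ends by one arc. The number of arcs is linear in the number of ports. Together with the skeleton, these arcs form a graph of size $O(n/W+kr)$. Perform the removals of Lemma~\ref{lem:convert} on that graph. Each of them removes flow along a corresponding walk in $G$.

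Finally, distribute the decrease on each arc among its paths. Sum the new weights backward through the recorded splits, and replay the sweep to obtain the flow on each edge. \qed
\end{proof}

\subsection{Running-Time Analysis}

\begin{lemma}\label{lem:time}
On a region of size $m$ with $b$ ports and $O(1)$ holes, Algorithm~\ref{alg:finish} takes $O(m\log m+b^2)$ time.
\end{lemma}
\begin{proof}
Call three consecutive depths a \emph{phase}. A phase splits a region with size $m$, $b$ ports and $h$ holes into at most eight parts. Each part has at most $2(h+2)/3+1$ holes, so the number of holes stays bounded. By Lemma~\ref{lem:merge}, the phase costs $O(m+b^2)$.

The sizes of the parts sum to $m+O(\sqrt m)$, and each is at most $3m/4$ if the stopping constant is large. So there are $O(\log m)$ phases. Sizes decrease geometrically along each branch, so the growth factors $1+O(1/\sqrt m)$ have a bounded product. The total size at every depth is thus within a constant factor of the initial size.

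The port counts $b_i$ of the parts sum to $b+O(\sqrt m)$, and each is at most $2b/3+O(\sqrt m)$. Hence $\sum b_i^2\le\frac34b^2+O(m)$. After $j$ phases, the squares of all port counts therefore sum to $(3/4)^jb^2+O(m)$, in terms of the initial $b$ and $m$. Summing over $j$ proves the lemma. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:diam}]
After attaching the terminal leaves, take a breadth-first tree of the face-vertex incidence graph, rooted at a face. When expanding a node $v$ into a path, start the order of its edges at a corner of its parent face. Every face around $v$ then equals that parent face or is adjacent to it. So the dual of the expanded graph has a spanning tree of depth $O(D)$. The remaining edges form a spanning tree $T$ of the primal, which we root. The cut around any rooted subtree of $T$ is a fundamental dual cycle, so it has $O(D)$ edges.

If $D^2\ge n$, use the whole sphere as one region. Otherwise partition $T$, in linear time, into $O(n/D^2)$ connected clusters of size $O(D^2)$, each incident to at most three other tree edges~\cite{Fred}. For each tree edge between clusters, consider the subgraph induced by the subtree below it. The rest of the graph is connected, so it lies in one face of this subgraph. Draw a closed curve in that face, close to its boundary, using closer curves for smaller subtrees. The curves are disjoint, and each crosses exactly the edges of its cut. They divide the sphere into $O(n/D^2)$ regions of size $O(D^2)$, each with $O(D)$ ports and at most three holes.

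Give the root region a small outer hole without ports. For every other region, the outer hole is the one containing the root. Finish the regions bottom-up. By Lemma~\ref{lem:time}, this takes $O(n\log D)$ time and fixes every node. Undoing the merges in reverse order, by Lemma~\ref{lem:merge}, recovers a feasible assignment with the fixed outflows in the same time. It is blocked by Lemma~\ref{lem:fix}. The subdivided graph is planar and has size $O(n)$, so Lemma~\ref{lem:convert} takes linear time. All steps preserve integrality. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:int}]
Choose a constant $C\ge1$ that exceeds the exponents in Lemmas~\ref{lem:disksketch}--\ref{lem:tubesketch}. Put $W=\lceil\tau L^{C+5}\rceil$ and $r=W^{C+1}$. If $r>n$ and $k=0$, apply Theorem~\ref{thm:diam} to each component. If $r>n$ and $k\ge1$, apply the general algorithm to $G$. Both are within the claimed bound.

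Otherwise run Algorithm~\ref{alg:int}, which is correct by Lemmas~\ref{lem:convert} and~\ref{lem:rounds}. Line~\ref{l:local} takes $O(r\log r)$ time per piece by Theorem~\ref{thm:diam}. So does the preprocessing for sketches. This is $O(n\log r)$ in total.

In one round, a sketch takes $O(rL^C/W)$ time and space, for a disk as well as for a tube. So $H$ has $O(nL^C/W+\min\{n,kr\})=O(n)$ arcs. There are $O(\alpha L)=O(L^5)$ rounds, whose total cost is
\[O\big(\tau L^5(nL^C/W+kr)\big)=O(n)+k(\tau L)^{O(1)}.\]
Lemmas~\ref{lem:pieces} and~\ref{lem:recover} account for the other lines, and $\log r=O(\log(\tau L))$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor}]
For planar graphs take $k=0$. On a surface, first reduce degrees to three, which preserves the embedding. A set of $O(\sqrt{gn})$ nodes whose removal leaves a planar graph can then be found in linear time~\cite{DV}. Their arcs give $k=O(\sqrt{gn})$. Substituting $\tau=\log^{O(1)}n$ gives the expected bounds. Substituting $\tau=n^{o(1)}$ gives $o(n\log n)+\sqrt{gn}\,n^{o(1)}$ deterministically. \qed
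\end{proof}

\end{document}
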